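# Linear convergence and divergence of the block minimization method for symmetric eigenproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimization method studied by Galligani, Ruggiero and Zanni computes one eigenpair of a real symmetric matrix $A$ of order $n$. It converges from all but exceptional starts, with order at least four. We show that neither property survives in the direct extension to $p$ eigenpairs, $2\le p\le n-1$, which minimizes $\|AX-XM\|_F$ alternately over real $M$ and $X$ under a fixed constraint $D^TX=I$.

We determine the convergence factor at any solution whose eigenvalues are separated from the remaining ones. It vanishes only if the $p$ eigenvalues coincide or $D$ already spans the invariant subspace. For almost every pair $(A,D)$ the problem has no spurious local minimum, and yet the iterates diverge from an open set of starts. We also construct open sets of data on which the method fails from the start spanned by $D$, and fails from a random start with probability as close to one as desired.

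**Keywords:** symmetric matrix, invariant subspace, minimization method, LSE problem, convergence rate, divergence.

## 1 Introduction

Minimization methods are attractive for large symmetric eigenproblems because a decreasing objective offers some protection against a poor initial guess. Applications usually call for several eigenpairs. These can be obtained from a solution of

$$AX=XM,\qquad D^TX=I, \tag{1}$$

where $A$ is real symmetric of order $n$, the unknowns $X$ and $M$ are $n\times p$ and $p\times p$, and $D$ is a fixed $n\times p$ matrix of rank $p$. This normalization is standard in the refinement of invariant subspaces ([6], [7]).

For $p=1$, Galligani, Ruggiero and Zanni [9] analyse the Minimization Method (MM), which minimizes the residual of (1) alternately over the two unknowns. They prove convergence of order four. Following Di Lena, Peluso and Piazza, they also show that the shifts always converge and that a fixed point with nonzero residual is repelling. Hence an eigenpair is found unless a shift lands exactly on such a point.

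For $p>1$, cubically convergent subspace iterations are known ([1], [2]), and heuristics are used to improve their global behaviour. It is therefore natural to ask whether the MM keeps its two guarantees when applied to (1). We know of no earlier analysis of this block version.

Related work concerns local rates and local minima. Alternating least squares is linearized by means of projectors in [12], and we use that idea. Shen [13] proves that the Rayleigh residual of a single complex vector has no local minimum of positive value. Diverging factors are familiar in tensor approximation, where a best approximation may not exist ([8]). Components of sublevel sets that stay above the optimum are studied as spurious valleys in [15], and as local minima at infinity in [11]. We show that such components occur for almost every instance of (1) with $2\le p\le n-1$, although exact solutions exist and all other stationary points are saddles.

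Section 2 determines the local rate of the block method. Section 3 proves the statements on stationary points and divergence. Section 4 shows that neither the usual starting strategies nor a change of norm restores global convergence. The last section works out an example of order three. Real, exact arithmetic is assumed throughout.

## 2 The block minimization method and its convergence rate

Let $1\le p\le n-1$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Consider the problem

$$\min_{X,M}\ \phi(X,M)\equiv\|AX-XM\|^2\qquad\text{subject to } D^TX=I. \tag{2}$$

The Block Minimization Method (BMM) is the following scheme.

1. Choose $X^{(0)}$ with $D^TX^{(0)}=I$.
2. For $k=0,1,2,\dots$
   - put $M_k=M(X^{(k)})$, where $M(X)=(X^TX)^{-1}X^TAX$ is the minimizer of $\phi(X,\cdot)$;
   - let $X^{(k+1)}$ minimize $\phi(\cdot,M_k)$ subject to $D^TX=I$.

The second half-step is an equality-constrained least squares (LSE) problem. The difference $\Delta$ of two of its solutions satisfies $A\Delta=\Delta M_k$ and $D^T\Delta=0$. The solution is thus unique if no eigenvector of $A$ lies in $\ker D^T$, or if $A$ and $M_k$ have no common eigenvalue. Otherwise any solution may be taken.

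Let $(X^*,M^*)$ solve (1). Choose an orthogonal matrix $(U\ \ Y)$ with

$$\operatorname{range}U=\operatorname{range}X^*,\qquad AU=U\Lambda,\qquad AY=Y\Lambda',$$

where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, $\lambda_1\le\dots\le\lambda_p$, and $\Lambda'$ is diagonal. Assume that $\Lambda$ and $\Lambda'$ have no common eigenvalue, and put

$$H=D^TU,\qquad T=H^{-1}D^TY.$$

Then $X^*=UH^{-1}$ and $M^*=H\Lambda H^{-1}$. Moreover $\|T\|_2=\tan\theta$, where $\theta$ is the largest angle between the ranges of $D$ and $U$.

The matrices with $D^T\Delta=0$ are $\Delta=(Y-UT)ZH^{-1}$, with $Z$ arbitrary. For them,

$$\mathcal L\Delta\equiv A\Delta-\Delta M^*=\big(Y(\Lambda'Z-Z\Lambda)-U(\Lambda TZ-TZ\Lambda)\big)H^{-1}. \tag{3}$$

Hence $\mathcal L$ is injective on these matrices. Let $\mathcal V$ be their image and $\Pi$ the orthogonal projector onto $\mathcal V$.

The residual at $(X^*+\Delta,M^*+N)$ is $\mathcal L\Delta-X^*N-\Delta N$. Near the solution both least squares problems have full rank, so both half-steps are analytic maps. They give, respectively,

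$$X^*N=UU^T\mathcal L\Delta+O(\|\Delta\|^2),\qquad \mathcal L\Delta_{\rm new}=\Pi(X^*N)+O(\|N\|^2). \tag{4}$$

The error $e_k=\mathcal L(X^{(k)}-X^*)$ therefore satisfies

$$e_{k+1}=Je_k+O(\|e_k\|^2),\qquad Je=\Pi(UU^Te).$$

The operator $J$ is self-adjoint on $\mathcal V$, and $\langle e,Je\rangle=\|U^Te\|^2$. By (3), its largest eigenvalue is

$$q=\frac{\sigma^2}{1+\sigma^2},\qquad \sigma=\max_{Z\ne0}\frac{\|(\Lambda TZ-TZ\Lambda)H^{-1}\|}{\|(\Lambda'Z-Z\Lambda)H^{-1}\|}. \tag{5}$$

**Theorem 1.** *Let $(X^*,M^*)$ solve (1), and let $\Lambda$ and $\Lambda'$ have no common eigenvalue. The BMM converges to this solution from all nearby feasible starts.*

*(a) If $\lambda_1=\lambda_p$ or $\theta=0$, the order is at least four.*

*(b) Otherwise $\|X^{(k)}-X^*\|^{1/k}\to q>0$ for almost every nearby feasible start, and*

$$\sigma\ \ge\ \max_{i\le p}\big\|(\Lambda-\lambda_iI)\,T\,(\Lambda'-\lambda_iI)^{-1}\big\|_2\ \ge\ \frac{(\lambda_p-\lambda_1)\tan\theta}{2(\lambda_{\max}(A)-\lambda_{\min}(A))}. \tag{6}$$

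*The middle expression is the least value of $\sigma$ over all constraint matrices having the same range as $D$.*

Local convergence follows from $q<1$. In case (a), formula (3) shows that $U^Te=0$ on $\mathcal V$. Both linear terms in (4) then vanish, and two quadratic half-steps give order four.

For the first inequality in (6), take $Z$ with only its $i$-th column nonzero. The factor $H^{-1}$ then cancels in (5). Replacing $D$ by $DH^{-T}$ makes $H=I$, so that the columns decouple and equality holds. This proves the last assertion, since $T$ depends on $D$ only through its range.

For the second inequality, observe that
$$(\Lambda-\lambda_1I)T-(\Lambda-\lambda_pI)T=(\lambda_p-\lambda_1)T.$$
One of the terms on the left has spectral norm at least $(\lambda_p-\lambda_1)\tan\theta/2$. It remains to use $\|\Lambda'-\lambda_iI\|_2\le\lambda_{\max}(A)-\lambda_{\min}(A)$.

Finally we show that the factor $q$ is attained. Write $e=e'+e''$, where $e'$ is the orthogonal projection of $e$ onto the eigenspace of $J$ for $q$. Let $q'<q$ be the next eigenvalue, or zero if there is none. Work in a ball where the nonlinear remainder has Lipschitz constant $\varepsilon$, with $q+\varepsilon<1$ and $4\varepsilon<q-q'$. If the difference $w_k$ of two orbits satisfies $\|w_k''\|\le\|w_k'\|$, then

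$$\|w_{k+1}''\|\le(q'+2\varepsilon)\|w_k'\|\le(q-2\varepsilon)\|w_k'\|\le\|w_{k+1}'\|. \tag{7}$$

Suppose that $\|e_k''\|<\|e_k'\|$ for some $k$. Comparison with the zero orbit shows that this inequality persists, and so $\|e_{k+1}'\|/\|e_k'\|\to q$. Every other orbit is $O((q'+2\varepsilon)^k)$. By (7), the starts of two such orbits cannot differ by a nonzero vector with $w_0''=0$. These starts form a null set by Fubini's theorem. ∎

Thus a good approximation $D$ may give a small factor, but for distinct eigenvalues only the exact subspace gives a superlinear method.

## 3 Stationary points and divergent sequences

A sequence of feasible pairs will be called a *descent sequence* if each pair is joined to the first by a feasible path on which $\phi$ does not exceed its initial value. The BMM generates a descent sequence, because $\phi$ is convex in each block. Exact line searches that stop at the first local minimum also generate descent sequences.

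**Theorem 2.** *Let $2\le p\le n-1$. For almost every pair $(A,D)$, with $A$ real symmetric, the following statements hold.*

*(a) At every stationary point of (2) with $\phi>0$, the Hessian on the feasible set has a negative eigenvalue. In particular, every local minimizer solves (1).*

*(b) There is a nonempty open set of feasible matrices $X^{(0)}$ with the following property. Along every descent sequence starting at $(X^{(0)},M(X^{(0)}))$, the function $\phi$ stays above a positive constant, and no accumulation point of $\operatorname{range}X^{(k)}$ is invariant under $A$.*

*(c) For these starts the BMM satisfies $\|X^{(k)}\|\to\infty$.*

The proof rests on reading the residual as a perturbation of $A$. If $D^TX=I$ and $E=AX-XM$, then

$$(A-ED^T)X=XM.$$

Let $\mathcal G$ be the compact manifold of *oriented* $p$-dimensional subspaces of $\mathbb R^n$. The range of a matrix is oriented by its columns. For $\mathcal X\in\mathcal G$ with positively oriented orthonormal basis $U$, put $\delta(\mathcal X)=\det(D^TU)$. Define

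$$\Sigma=\{(E,\mathcal X)\in\mathbb R^{n\times p}\times\mathcal G:\ (A-ED^T)\mathcal X\subseteq\mathcal X\},\qquad \phi(E,\mathcal X)=\|E\|^2.$$

The feasible pairs of (2) correspond exactly to the points of $\Sigma$ with $\delta>0$. The inverse correspondence is the smooth map

$$X=U(D^TU)^{-1},\qquad M=D^T(A-ED^T)X.$$

Points with $\delta=0$ lie at infinity for (2). On $\Sigma$ the sublevel sets of $\phi$ are compact.

The subspaces occurring in $\Sigma$ are the conditioned invariant subspaces of control theory ([3]; see [14] for their geometry). Our first lemma uses ideas from that theory, in particular the structural stability of systems with generic Brunovský indices ([5]). We give a direct proof under the assumption

$$\operatorname{rank}\,(D\ \ AD\ \cdots\ A^{j-1}D)=\min(n,jp),\qquad j=1,2,\dots \tag{8}$$

This assumption holds when $D$ consists of the first $p$ columns of $I$, and $A$ has ones on its $p$-th sub- and superdiagonal and zeros elsewhere. It is expressed by the nonvanishing of minors, so it holds for almost every pair. It implies that $\ker D^T$ contains no nonzero invariant subspace of $A$.

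**Lemma 1.** *Let $2\le p\le n-1$ and assume (8). Then $\Sigma$ is a smooth manifold. It contains points with $\delta=0$, and each of them is a limit of points of $\Sigma$ with $\delta>0$.*

*Proof.* Fix $(E,\mathcal X)\in\Sigma$ and an orthogonal matrix $(U\ \ Y)$ with $\mathcal X=\operatorname{range}U$. Put

$$B=A-ED^T,\qquad B_U=U^TBU,\qquad B_Y=Y^TBY,\qquad H=D^TU.$$

Nearby subspaces have the form $\operatorname{range}(U+YZ)$, and the local equation of $\Sigma$ is

$$g(E,Z)\equiv(Y^T-ZU^T)(A-ED^T)(U+YZ)=0. \tag{9}$$

The differential of $g$ is $-Y^T\dot EH+B_Y\dot Z-\dot ZB_U$. A matrix $\Gamma$ orthogonal to its image satisfies $H\Gamma^T=0$ and $\Gamma^TB_Y=B_U\Gamma^T$. The range of $U\Gamma^T$ then lies in $\ker D^T$ and is invariant under $B$, hence under $A$. Thus $\Gamma=0$, and $\Sigma$ is smooth.

To find a point with $\delta=0$, choose $x_1\in\ker D^T$ with $D^TAx_1\ne0$ and put $x_2=Ax_1$. Add vectors $x_3,\dots,x_p$ so that $D^Tx_2,\dots,D^Tx_p$ are independent. There is an $E$ with $ED^Tx_j=Ax_j$ for $j\ge2$. The matrix $A-ED^T$ maps $x_1$ to $x_2$ and annihilates the other $x_j$. Their span is the required subspace. This step needs $p\ge2$.

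For the last assertion, fix any point with $\delta=0$ and consider the map

$$\Theta(V,E',P)=\big(V(A-E'D^T)V^{-1},\ PD^TV^{-1}\big),$$

where $V$ and $P$ are nonsingular of orders $n$ and $p$. We claim that its differential at $(I,E,I)$ is onto. A pair $(N,K)$ that annihilates the image under the trace pairing satisfies

$$D^TN=0,\qquad D^TK=0,\qquad BN=NB+KD^T. \tag{10}$$

Let $\mathcal R_j$ be the span of the rows of $D^T,D^TB,\dots,D^TB^{j-1}$, with $\mathcal R_0=\{0\}$. These spaces are unchanged if $B$ is replaced by $A$, so (8) gives their dimensions. By (10), $\mathcal R_2N=\{0\}$. Induction with the last equation of (10) gives $\mathcal R_jN\subseteq\mathcal R_{j-2}$ for $j\ge2$. Thus all rows of $N$ lie in $\mathcal R_{s-2}$, where $s=\lceil n/p\rceil$.

Suppose that $N\ne0$, and let $j$ be the least index for which $\mathcal R_j$ contains all its rows. Then $1\le j\le s-2$, and the rows of $NB=BN-KD^T$ also lie in $\mathcal R_j$. But $(j+1)p<n$, so the rows of $D^T,\dots,D^TB^j$ are independent. Multiplication by $B$ therefore takes any row in $\mathcal R_j\setminus\mathcal R_{j-1}$ out of $\mathcal R_j$. This contradiction gives $N=0$, and then $K=0$.

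Now choose $C$ arbitrarily close to $D^T$ with $\det(CU)>0$. By the claim, $(B,C)=\Theta(V,E',P)$ for some $(V,E',P)$ close to $(I,E,I)$. The point $(E',V^{-1}\mathcal X)$ belongs to $\Sigma$, and
$$\det(D^TV^{-1}U)=\det(CU)/\det P>0.\qquad∎$$

The next lemma uses the symmetry of $A$.

**Lemma 2.** *For almost every $(A,D)$, each critical point of $\phi$ on $\Sigma$ with $E\ne0$ has $\delta\ne0$. Through it passes a smooth curve in $\Sigma$ along which $\phi=\|E\|^2-2\omega t^2+O(t^3)$, with $\omega>0$.*

*Proof.* Assume (8). The Lagrange conditions for (9) are

$$E=Y\Gamma H^T,\qquad \Gamma^TB_Y=B_U\Gamma^T. \tag{11}$$

Let $r\ge1$ be the rank of $\Gamma$. Orientation plays no role in this lemma. By the singular value decomposition we may therefore choose $U$ and $Y$ so that

$$\Gamma=\begin{pmatrix}0&0\\ S&0\end{pmatrix},\qquad S=\operatorname{diag}(s_1,\dots,s_r),\quad s_i>0.$$

Express $A$, $B$ and $W=DD^T$ in the basis $(U\ \ Y)$, with blocks of sizes $r,\ p-r,\ n-p-r,\ r$. Then $B_{ij}=A_{ij}$ for $i\le3$, and $B_{4j}=A_{4j}-SW_{1j}$. The equations $Y^TBU=0$ and (11) become

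$$\begin{gathered}A_{21}=0,\qquad A_{31}=0,\qquad A_{32}=0,\\ A_{4j}=SW_{1j}\quad(j=1,2,3),\\ SA_{44}-A_{11}S=S^2W_{14}.\end{gathered} \tag{12}$$

The remaining freedom in the bases lets us make $A_{22}$ and $A_{33}$ diagonal. It also lets us make $(A_{11})_{ij}=0$ whenever $i\ne j$ and $s_i=s_j$.

With these choices, $A$ is determined by the following parameters:

- the orthogonal matrix $(U\ \ Y)$ and the matrix $D$;
- the $r$ numbers $s_i$;
- the $n-r$ diagonal entries of $A_{11}$, $A_{22}$ and $A_{33}$.

Indeed, the diagonal of the last equation in (12) gives the diagonal of $A_{44}$. For $i<j$ with $s_i\ne s_j$, its entries $(i,j)$ and $(j,i)$ form a nonsingular system for $(A_{11})_{ij}$ and $(A_{44})_{ij}$. For $s_i=s_j$, its entry $(i,j)$ gives $(A_{44})_{ij}$.

For each $r$ these rules define a semialgebraic map from the parameters to the pairs $(A,D)$. Both spaces have dimension $n(n+1)/2+np$.

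Consider the parameters for which $\det(D^TU)=0$, or for which $A_{11}$ and $A_{33}$ share an eigenvalue. Since $A_{11}$ does not depend on the entries of $A_{33}$, they form a semialgebraic set of smaller dimension. A semialgebraic map does not increase dimension ([4], Section 2.8), so their image is a null set. Outside these null sets, every critical point with $E\ne0$ has $H$ nonsingular, and $A_{11}$ and $A_{33}$ have disjoint spectra.

At such a point,

$$B_U=\begin{pmatrix}A_{11}&0\\0&A_{22}\end{pmatrix},\qquad B_Y=\begin{pmatrix}A_{33}&A_{34}\\0&S^{-1}A_{11}S\end{pmatrix},\qquad U^TBY=H^TH\Gamma^T.$$

Let $A_{11}v_1=\rho v_1$ with $\|v_1\|=1$, and put

$$v=\begin{pmatrix}v_1\\0\end{pmatrix},\qquad z=\begin{pmatrix}(\rho I-A_{33})^{-1}A_{34}S^{-1}v_1\\ S^{-1}v_1\end{pmatrix},\qquad \omega=\|Hv\|^2>0.$$

Then $v^TB_U=\rho v^T$, $B_Yz=\rho z$ and $\Gamma^Tz=v$. Hence $g(E,tzv^T)=-\omega t^2zv^T$. Equation (9) is therefore satisfied by

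$$Z(t)=tzv^T,\qquad E(t)=E-\omega t^2\,Yzv^T\big(D^T(U+YZ(t))\big)^{-1}.$$

Since $\langle E,Yzv^TH^{-1}\rangle=\operatorname{tr}(Hvv^TH^{-1})=1$, the stated expansion follows. ∎

Lemma 2 proves part (a) of Theorem 2. For the other parts, associate with an open set $\mathcal O\subset\mathcal G$ and a number $c>0$ the compact set

$$\mathcal C(\mathcal O,c)=\{(E,\mathcal X)\in\Sigma:\ \mathcal X\in\overline{\mathcal O},\ \ \delta(\mathcal X)\ge0,\ \ \|E\|^2\le c\}.$$

We call $(\mathcal O,c)$ a *barrier* if every point of this set has $\mathcal X\in\mathcal O$ and $E\ne0$. Its *trap* is the open set of feasible pairs with $\operatorname{range}X\in\mathcal O$ and $\phi<c$. Barriers have three properties.

1. A feasible path that starts in the trap and keeps $\phi<c$ remains in the trap. Its first exit would give a point of $\mathcal C(\mathcal O,c)$ with $\mathcal X\notin\mathcal O$.
2. On $\mathcal C(\mathcal O,c)$ the function $\phi$ is bounded away from zero. None of the subspaces occurring there is invariant under $A$, since otherwise $(0,\mathcal X)$ would belong to the set.
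3. A barrier remains a barrier under small changes of $(A,D)$. Otherwise a limit of violating points would violate the definition for the original data.

To prove (b), it suffices to find a barrier with a nonempty trap. Almost every $A$ has simple eigenvalues, and hence finitely many invariant subspaces. We may thus assume that $\delta\ne0$ on all those of dimension $p$. By Lemma 1 and compactness,

$$c^*=\min\{\phi(E,\mathcal X):\ (E,\mathcal X)\in\Sigma,\ \delta(\mathcal X)=0\}$$

exists and is positive. Let $\mathcal K$ be the compact set of minimizers.

By Lemma 2, no point of $\mathcal K$ is critical for $\phi$ on $\Sigma$. Each therefore has a coordinate ball in which $\{\phi<c^*\}$ is a half-ball. On this half-ball $\delta$ does not vanish, so it has a constant sign. This sign is locally constant on $\mathcal K$, and it changes when the orientation of $\mathcal X$ is reversed. The set $\mathcal K^-$ of points with negative sign is thus compact and nonempty.

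Put $\mathcal F=\{\phi\le c^*,\ \delta\ge0\}\subset\Sigma$. Near a point of $\mathcal K^-$, the inequality $\phi\le c^*$ implies $\delta\le0$. Hence $\mathcal K^-$ is open in $\mathcal F$, and $\mathcal F\setminus\mathcal K^-$ is compact.

The sets $\mathcal K^-$ and $\mathcal F\setminus\mathcal K^-$ have disjoint projections on $\mathcal G$. Indeed, if $(E,\mathcal X)\in\mathcal K^-$ and $(E',\mathcal X)\in\mathcal F$ with $E'\ne E$, then $((E+E')/2,\mathcal X)$ would be a point of $\Sigma$ with $\delta=0$ and $\phi<c^*$.

Choose an open set $\mathcal O$ that contains the projection of $\mathcal K^-$ and whose closure misses that of $\mathcal F\setminus\mathcal K^-$. As $c\downarrow c^*$, the compact sets $\mathcal C(\mathcal O,c)$ decrease to $\mathcal K^-$. So for some $c>c^*$ the pair $(\mathcal O,c)$ is a barrier, and $\mathcal C(\mathcal O,c)$ contains no critical point. The trap is nonempty by the last assertion of Lemma 1. Since replacing $M$ by $M(X)$ keeps a pair in the trap, (b) follows.

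For (c) we use the usual argument for two-block minimization ([10]). Suppose that a subsequence of $X^{(k)}$ converges to $\bar X$, and put $\bar M=M(\bar X)$. The nonincreasing sequence $\phi(X^{(k)},M_k)$ tends to $\phi(\bar X,\bar M)$. For every feasible $X$,

$$\phi(\bar X,\bar M)\le\phi(X^{(k+1)},M_k)\le\phi(X,M_k).$$

Passing to the limit shows that $\bar X$ minimizes $\phi(\cdot,\bar M)$. Then $(\bar X,\bar M)$ gives a critical point in $\mathcal C(\mathcal O,c)$, a contradiction. ∎

## 4 Practical choices of the start and of the norm

In [9] the starting vector is taken equal to the normalized constraint vector. The block counterpart is $X^{(0)}=D(D^TD)^{-1}$, which equals $D$ when $D$ has orthonormal columns. Another common choice is a uniformly random subspace. It is obtained from $X^{(0)}=G(D^TG)^{-1}$, where $G$ has independent standard normal entries. Both choices can lead into a trap in two steps.

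**Theorem 3.** *For every $p\ge2$ and $\eta\in(0,1)$ there are an order $n$, a real symmetric matrix $A$ and a matrix $D$ with $p$ orthonormal columns such that the following holds for $(A,D)$ and for all nearby pairs. The BMM iterate $(X^{(2)},M_2)$ lies in a trap if $X^{(0)}=D(D^TD)^{-1}$. It also does so, with probability greater than $1-\eta$, for the random start. In these cases the residual stays bounded away from zero and no invariant subspace is approached.*

We enlarge a small problem by adding distant eigenvalues. They steer the first two steps and, by the following lemma, preserve the trap.

**Lemma 3.** *Let $(\mathcal O,c)$ be a barrier for $(A_0,D_0)$. There is an $\varepsilon>0$ with the following property. Let*

$$A=\begin{pmatrix}A_0&0\\0&A_1\end{pmatrix},\qquad D=\begin{pmatrix}D_0\\D_1\end{pmatrix},\qquad \|A_1^{-1}\|_2\le\varepsilon,\qquad \|A_1^{-1}D_1\|_2\le\varepsilon, \tag{13}$$

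*where $A_1$ is symmetric of any order. Let $\mathcal O'$ consist of the subspaces with a positively oriented orthonormal basis $U=\binom{U_0}{U_1}$ such that $\|U_1\|_2<1/2$ and $\operatorname{range}U_0\in\mathcal O$. Then $(\mathcal O',c)$ is a barrier for $(A,D)$.*

*Proof.* At a point of $\mathcal C(\mathcal O',c)$ we have $AU-ED^TU=UN$ for some $N$. The singular values of $U_0$ are at least $\sqrt3/2$. The two block rows of this equation give, in turn,

$$\|N\|=O(1+\|D^TU\|),\qquad \|A_1U_1\|=O(1+\|D^TU\|),$$

with constants depending only on $A_0$, $c$ and $p$. Also $\|D^TU\|\le\|D_0\|+\varepsilon\|A_1U_1\|$. For small $\varepsilon$ all these quantities are uniformly bounded. Hence $U_1$ and $D_1^TU_1$ are $O(\varepsilon)$.

If the lemma were false, there would be a sequence of such points with $\varepsilon\to0$, each having $E=0$ or $\operatorname{range}U_0\notin\mathcal O$. A limit of their first block rows would violate the barrier for $(A_0,D_0)$. ∎

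To prove Theorem 3, take a pair $(A_0,D_0)$ with a nonempty trap, as constructed in Section 3. Choose $(\hat X,\hat M)$ in the trap with $\hat M=M(\hat X)$, and define

$$\mathcal N=\{M:\ \|A_0\hat X-\hat XM\|^2<c\}.$$

This is an open neighbourhood of $\hat M$. In any extension satisfying (13), it is enough to obtain $M_1\in\mathcal N$. Indeed, with $\tilde X=\binom{\hat X}{0}$, the pair $(\tilde X,M_1)$ then lies in the trap. By convexity, $\phi(\cdot,M_1)<c$ on the segment from $\tilde X$ to $X^{(2)}$. So $(X^{(2)},M_1)$ and $(X^{(2)},M_2)$ lie in the trap too.

We need two formulas. First, if $M=\rho I$ and $\rho$ is not an eigenvalue of $A$, the solution of the LSE problem is

$$X(\rho)=(A-\rho I)^{-2}D\,\big(D^T(A-\rho I)^{-2}D\big)^{-1}. \tag{14}$$

Second, let $P$ and $R$ be symmetric, with $P-D^TD$ positive definite. For large $L$, append to $A$ the diagonal blocks $LI_p$ and $-LI_p$, and append to $D$ the corresponding block rows

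$$D_\pm=\Big(\tfrac12(P-D^TD)\pm\tfrac1{2L}(R-D^TAD)\Big)^{1/2}. \tag{15}$$

These rows stay bounded as $L\to\infty$. The enlarged pair satisfies

$$D^TD=P,\qquad D^TAD=R,\qquad M(DP^{-1})=RP^{-1}.$$

The construction now has three stages.

*First stage.* Apply (15) to $(A_0,D_0)$ with $P=\kappa(\hat X^T\hat X)^{-1}$ and $R=\hat MP$, where $\kappa$ is large. The matrix $R$ is symmetric because $\hat M=M(\hat X)$. Fix $L$ so that the added blocks satisfy (13) with $\varepsilon/2$. As $\rho\to\infty$, formula (14) tends to $DP^{-1}$, and so $M(X(\rho))\to\hat M$. Fix $\rho>1+1/\varepsilon$, outside the spectrum, with $M(X(\rho))\in\mathcal N$.

*Second stage.* Apply (15) again, with $P=\kappa'I$ and $R=\rho\kappa'I$, where $\kappa'$ is large. As the new value of $L$ tends to infinity, (14) tends to its previous value padded with zeros. Fix $L>\rho$ so that $M(X(\rho))\in\mathcal N$ still holds and the new blocks satisfy (13) with $\varepsilon/2$. The start $D(D^TD)^{-1}$ now gives $M_0=\rho I$, and hence $M_1\in\mathcal N$. By continuity there is a $\tau\in(0,1)$, smaller than the distance from $\rho$ to the spectrum, such that

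$$\|M_0-\rho I\|<\tau\quad\Longrightarrow\quad M_1\in\mathcal N. \tag{16}$$

*Third stage.* Append the diagonal blocks $(\rho-1)I_m$ and $(\rho+1)I_m$, with zero rows in $D$. The whole extension satisfies (13). When $\|M_0-\rho I\|<\tau$, the new rows of $X^{(1)}$ vanish. So (16) holds for every $m$.

For the random start,

$$M_0=(D^TG)\,(G^TG)^{-1}(G^TAG)\,(D^TG)^{-1}.$$

By the law of large numbers, $(G^TG)^{-1}G^TAG\to\rho I$ in probability as $m\to\infty$. The matrix $D^TG$ is almost surely nonsingular, and its distribution does not depend on $m$. Hence $M_0\to\rho I$ in probability.

Fix a large $m$ and a compact set of matrices $G$, of probability greater than $1-\eta$, on which $D^TG$ is nonsingular and $\|M_0-\rho I\|<\tau$. Add the point $G=D$ to this set. Near it, $M_1$ is a continuous function of $(A,D,G)$. For nearby data the barrier persists, and the comparison pair $(\tilde X(D^T\tilde X)^{-1},M_1)$ remains in the trap. This gives the assertion for nearby pairs.

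Finally, divide $D$ by $\sqrt{\kappa'}$. This makes its columns orthonormal and changes neither the subspaces nor the matrices $M_k$. ∎

One may also try to measure the residual differently, for instance after scaling it. No fixed norm removes the obstruction for all constraints.

**Theorem 4.** *Let $2\le p\le n-1$, let the real symmetric matrix $A$ have simple eigenvalues, and let $|\cdot|$ be any norm on $\mathbb R^{n\times p}$. There are an $\varepsilon>0$ and a nonempty open set of matrices $D$ for which the set of feasible pairs with $|AX-XM|<\varepsilon$ has a connected component on which the residual is bounded away from zero.*

*Proof.* Let $(U\ \ Y)$ be an orthogonal matrix of eigenvectors, with $AU=U\Lambda$. Let $y$ be the first column of $Y$ and $\lambda'$ its eigenvalue. Put

$$v=(1,\dots,1)^T/\sqrt p,\qquad H=I-vv^T,\qquad D_0=UH+yv^T.$$

For small $\varepsilon$, for $|E|<\varepsilon$ and for $D$ near $D_0$, the matrix $A-ED^T$ has simple real eigenvalues. Over this ball $\Sigma$ consists of finitely many disjoint smooth sheets. One of them is $\operatorname{range}(U+YZ(E,D))$, with $Z(0,D)=0$.

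Let $z_1^T$ be the first row of $Z(E,D_0)$. Linearization of (9) gives

$$\det\big(D_0^T(U+YZ)\big)=z_1^Tv=y^TEH(\lambda'I-\Lambda)^{-1}v+O(|E|^2).$$

The linear term is not identically zero, because $(\lambda'I-\Lambda)^{-1}v$ is not parallel to $v$. So $\delta>0$ somewhere on this sheet, and the same is true for every $D$ near $D_0$.

Among these matrices take those with $\det(D^TU)<0$. They form a nonempty open set. The part of the sheet where $\delta>0$ is a nonempty union of components of the stated set, and it avoids a neighbourhood of $E=0$. ∎

## 5 A test problem of order three

Both phenomena can be checked by hand for the tridiagonal matrix with entries $1,2,1$. A shift of $A$ does not change the iterates $X^{(k)}$, so we take

$$A=\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix},\qquad D=\begin{pmatrix}0&0\\1&0\\0&1\end{pmatrix},\qquad X=\begin{pmatrix}a&b\\1&0\\0&1\end{pmatrix}.$$

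Projecting $AX$ on the normal vector $(1,-a,-b)^T$ gives

$$\psi(a,b)\equiv\phi(X,M(X))=\frac{(1-b-a^2)^2+a^2(1+b)^2}{1+a^2+b^2}.$$

The three solutions are $(0,1)$ and $(\pm\sqrt2,-1)$. On the half-strip $|a|\le1/2$, $b\le-4$, put $t=-1/b$. Then

$$\psi=1+\frac{2t+a^2(1-4t-2t^2+t^2a^2)}{1+t^2(1+a^2)}\ \ge\ 1+\frac{64}{69}\Big(a^2+\frac78t\Big).$$

So $\psi>1$ on the half-strip and $\psi>6/5$ on its boundary. Since $\psi(0,-20)=441/401<6/5$, every descent sequence starting near $(0,-20)$ is trapped.

On the line $a=0$ the iteration is explicit. With $\mu=(1+b_k)/(1+b_k^2)$ we have

$$M_k=\begin{pmatrix}0&1+b_k\\ \mu&0\end{pmatrix},$$

$$\phi(X,M_k)=(1-\mu b)^2+(b-b_k)^2+(1-\mu)^2+\big(1+(1+b_k)^2\big)a^2.$$

Hence $a_{k+1}=0$ and

$$b_{k+1}=b_k+\frac{1-b_k^2}{(1+b_k^2)^2+(1+b_k)^2}.$$

Near $b=1$ this sequence converges linearly with factor $3/4$. For every $b_0<-1$ it decreases to $-\infty$, and $b_{k+1}^3-b_k^3\to-3$. Thus $\|X^{(k)}\|\sim(3k)^{1/3}$, while the residual norm tends to $1$. The subspaces converge to the plane of the first two coordinate vectors, which is not invariant.

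For almost all data, then, the two guarantees of the MM are lost in (2) for every block size $2\le p\le n-1$. These results concern a fixed constraint and real matrices. They do not apply to schemes that update $D$, or that compute one eigenpair at a time with deflation.
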